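\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Constrained mean field games with Grushin type dynamics:\\
a short existence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns deterministic mean field games with Grushin-type dynamics, a compact state constraint, a quadratic control cost and continuous nonlocal couplings. Cutr\`i, Mannucci, Marchi and Tchou proved that a relaxed equilibrium exists if each state either has an approximation property or is unreachable. We give a short, self-contained proof of their theorem.

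We let the agents choose their starting points, and we charge an explicit toll for that choice. Brouwer's theorem gives an equilibrium of this modified game, and the toll forces it to have the prescribed initial distribution. No measurable selection, disintegration or multivalued map is needed.
\end{abstract}

\section{Introduction}

We consider a continuum of agents who move, during a time interval $[0,T]$, inside a compact set $\Sigma\subset\R^2$ according to the Grushin-type dynamics
\begin{equation}\label{eq:dyn}
\dot y_1=\alpha_1,\qquad \dot y_2=|y_1|^\nu\alpha_2,
\end{equation}
where $\nu>0$. Their initial positions have a given law $m_0$. An agent pays $\frac12\|\alpha\|_2^2$ for its control, plus running and terminal costs that depend on the distribution of the population. A \emph{relaxed equilibrium} is a probability measure $\mu$ on curves, with initial marginal $m_0$, such that every curve in its support is optimal for the costs generated by $\mu$. Cutr\`i, Mannucci, Marchi and Tchou \cite[Theorem~6.1]{CMMT} showed that such a measure exists when the couplings are continuous and each point of $\Sigma$ satisfies one of the two conditions of Definition~\ref{def:points} below. Our purpose is to prove this theorem more simply.

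Mean field games go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. With state constraints, the standard existence proof is that of Cannarsa and Capuani \cite{CC}, and it is the one followed in \cite{CMMT}. One first proves a closed graph property for optimal trajectories. One then defines, by disintegration, a multivalued best reply map on the measures with initial marginal $m_0$. A measurable selection of optimal curves shows that its values are nonempty, Kuratowski convergence of supports shows that its graph is closed, and the infinite-dimensional Kakutani theorem gives a fixed point.

The shortest form of this scheme known to us is the proof by Blanchet and Carlier \cite[Theorem~2.2]{BC} of a theorem of Mas-Colell \cite{MC} on static games with continuous costs. They describe best replies through the \emph{regret}, that is, the cost minus the optimal cost, and we borrow this device. Their argument still requires a multivalued fixed point theorem and the existence of a best reply with the prescribed marginal. Two other routes have been taken for related models: minimization of a potential, for symmetric pairwise interactions \cite{MPS}, and convergence of entropy-regularized finite games, for nondegenerate dynamics on quasiconvex sets \cite{GMS}.

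Here we remove the constraint on the initial marginal. Each agent may pick \emph{any} curve starting in $\supp m_0$, and pays its regret plus a toll that depends on the starting point. To see why this works, suppose that $m_0$ has finite support, and let the toll at $x$ be the mass of agents who start from $x$ minus $m_0(\{x\})$. A curve of zero regret starts from every point. Hence, in equilibrium, all agents follow optimal curves and start where the toll is lowest. The tolls sum to zero, so the lowest one is nonpositive. Thus no point carries more than its prescribed mass, and the initial marginal is $m_0$. Formula \eqref{eq:toll} does the same for an arbitrary $m_0$, with no approximation of $m_0$ and no penalty parameter.

In the modified game all agents face the same minimization problem. A best reply is therefore a single curve, instead of a measurable family of curves indexed by the starting point. This is why selection and disintegration disappear, and why Brouwer's theorem on a simplex of Dirac masses is enough. We use no result from \cite{CMMT} or \cite{CC}.

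The fixed point step, Lemma~\ref{lem:fixed}, is not new: it follows from Ky Fan's minimax inequality \cite{Fan}, and we prove it by the usual covering argument, with weights in the style of Nash \cite{Nash}. Enforcing a constraint by a price is also a classical idea, see Arrow and Debreu \cite{AD}. Our toll is the first variation of a squared Hilbertian distance between measures, a quantity familiar from kernel herding \cite{CWS}. The contribution of this note is to use such a toll to dispose of the initial condition; we are not aware of an earlier existence proof that does so.

The remainder of this section sets up the control problem. Section~\ref{sec:value} proves the two facts about it that we need. Section~\ref{sec:mfg} states and proves the existence theorem.

\subsection{Setting of the control problem}

Fix $T>0$, $\nu>0$ and a nonempty compact set $\Sigma\subset\R^2$. Put $B(x)=\operatorname{diag}(1,|x_1|^\nu)$ and $b=\max_\Sigma\|B\|$. A \emph{trajectory} is a pair $(y,\alpha)\in C([0,T];\Sigma)\times L^2(0,T;\R^2)$ that solves \eqref{eq:dyn}, that is,
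\begin{equation}\label{eq:int}
y(t)=y(0)+\int_0^tB(y(s))\alpha(s)\,ds\qquad\forall t\in[0,T].
\end{equation}
We then call $\alpha$ a control of $y$. Let $\Gamma[x]$ be the set of trajectories with $y(0)=x$. It contains $(x,0)$, where we identify a point with the corresponding constant curve. For $C\ge0$, let $\Gamma_C$ be the set of curves that have a control with $\|\alpha\|_2\le C$, and let $\Gamma_C[x]=\{y\in\Gamma_C:y(0)=x\}$. Sets of curves carry the uniform distance.

Given a continuous function $F:C([0,T];\Sigma)\to\R$ with $|F|\le M$, the cost and the value function are
\[
J(y,\alpha)=\tfrac12\|\alpha\|_2^2+F(y),\qquad u(x)=\inf_{\Gamma[x]}J .
\]
A curve $y$ is \emph{optimal} if it has a control $\alpha$ with $J(y,\alpha)=u(y(0))$. The following two conditions come from \cite{CMMT}. Neither involves $F$.

\begin{definition}\label{def:points}
Let $x\in\Sigma$.
\begin{itemize}
\item[(a)] The point $x$ has the approximation property if, whenever $(y,\alpha)\in\Gamma[x]$ and $x_n\to x$ in $\Sigma$, there are $(y_n,\alpha_n)\in\Gamma[x_n]$ with $y_n\to y$ uniformly and $\|\alpha_n\|_2\to\|\alpha\|_2$.
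\item[(b)] The point $x$ is unreachable if no trajectory satisfies $y(0)\ne x$ and $y(T)=x$.
\end{itemize}
\end{definition}

\section{The value function}\label{sec:value}

The arguments of this section are standard and have counterparts in \cite[Sections~2 and~4]{CMMT}. We give them in full.

\begin{lemma}\label{lem:compact}
For every $C\ge0$, the set $\Gamma_C$ is compact.
\end{lemma}

\begin{proof}
By \eqref{eq:int} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:holder}
|y(t)-y(s)|\le bC|t-s|^{1/2}\qquad\forall y\in\Gamma_C .
\end{equation}
Let $(y_n,\alpha_n)$ be trajectories with $\|\alpha_n\|_2\le C$. By Ascoli's theorem and weak compactness, along a subsequence $y_n\to y$ in $C([0,T];\Sigma)$ and $\alpha_n\rightharpoonup\alpha$ in $L^2$, with $\|\alpha\|_2\le C$. Since $B(y_n)\to B(y)$ uniformly, \eqref{eq:int} passes to the limit. Hence $y\in\Gamma_C$.
\end{proof}

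The controls of a curve $y\in\bigcup_r\Gamma_r$ form a closed affine subspace of $L^2$, so $\frac12\|\alpha\|_2^2$ has a least value $A(y)$ among them. As $\{A\le r^2/2\}=\Gamma_r$ for all $r\ge0$, Lemma~\ref{lem:compact} shows that $A$ is lower semicontinuous.

From now on let $C\ge2\sqrt M$. A trajectory with $\|\alpha\|_2>C$ costs more than $C^2/2-M\ge M$, whereas $(x,0)$ costs at most $M$. Therefore
\begin{equation}\label{eq:u}
u(x)=\min_{\Gamma_C[x]}(A+F),
\end{equation}
the minimum being attained by compactness and lower semicontinuity. Define the \emph{regret} $R:\Gamma_C\to[0,\infty)$ by
\[
R(y)=A(y)+F(y)-u(y(0)).
\]
It is bounded, it vanishes exactly on the optimal curves, and
\begin{equation}\label{eq:zero}
\min_{\Gamma_C[x]}R=0\qquad\forall x\in\Sigma .
\end{equation}

\begin{lemma}\label{lem:usc}
If $x$ has the approximation property or is unreachable, then $u$ is upper semicontinuous at $x$. Consequently, $R:\Gamma_C\to\R$ is lower semicontinuous at every curve that starts from $x$.
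\end{lemma}

\begin{proof}
Let $x_n\to x$ in $\Sigma$ and $(y,\alpha)\in\Gamma[x]$. We must show that $\limsup_nu(x_n)\le J(y,\alpha)$. In the first case, the trajectories of Definition~\ref{def:points}(a) give $u(x_n)\le J(y_n,\alpha_n)\to J(y,\alpha)$.

In the second case $y$ is constant. Indeed, for any $\theta\in[0,T]$, the curve $s\mapsto y((\theta-s)^+)$, with control $-\alpha(\theta-s)$ for $s<\theta$ and $0$ afterwards, goes from $y(\theta)$ to $x$; so $y(\theta)=x$. Hence $u(x_n)\le J(x_n,0)\to J(x,0)\le J(y,\alpha)$.
\end{proof}

\begin{remark}
At a point $x$ as in Lemma~\ref{lem:usc}, we also recover the closed graph property of \cite[Proposition~2.1]{CMMT}: if optimal curves $y_n$ converge to $y$ and $y(0)=x$, then $R(y)\le\liminf_nR(y_n)=0$. Moreover, $u$ is continuous at $x$, because by \eqref{eq:u} each set $\{u\le r\}$ is a continuous image of the compact set $\Gamma_C\cap\{A+F\le r\}$. We shall not use these two facts.
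\end{remark}

\section{A class of mean field games}\label{sec:mfg}

\subsection{Setting and notation}

\underline{Probability measures.} For a compact metric space $X$, let $\cP(X)$ be the set of Borel probability measures on $X$, with the narrow topology. Recall that $\cP(X)$ is compact and metrizable, and that $\mu\mapsto\int f\,d\mu$ is lower semicontinuous whenever $f$ is bounded and lower semicontinuous \cite[Section~5.1]{AGS}. We write $e_t(y)=y(t)$, and $e_t\sharp\mu$ for the image of $\mu$ under $e_t$.

\medskip\noindent
\underline{Assumptions.} We are given $m_0\in\cP(\Sigma)$ and couplings $L$, $G$ such that:
\begin{itemize}
\item[(i)] the maps $L:\cP(\Sigma)\to C(\Sigma\times[0,T])$ and $G:\cP(\Sigma)\to C(\Sigma)$ are continuous, with $\|L[m]\|_\infty\le K$ and $\|G[m]\|_\infty\le K$ for all $m$;
\item[(ii)] each point of $\supp m_0$ has the approximation property or is unreachable.
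\end{itemize}
These are the hypotheses of \cite[Section~6.1]{CMMT}, except that (ii) is imposed there on all of $\Sigma$.

\medskip\noindent
\underline{The costs.} Fix $C\ge2\sqrt{K(T+1)}$. For $\mu\in\cP(\Gamma_C)$ and $y\in C([0,T];\Sigma)$, set
\[
F^\mu(y)=\int_0^TL[e_t\sharp\mu](y(t),t)\,dt+G[e_T\sharp\mu](y(T)).
\]
The measure $e_t\sharp\mu$ is continuous in $t$ and in $\mu$. By (i) and dominated convergence, $F^\mu(y)$ is jointly continuous in $(\mu,y)$. Section~\ref{sec:value} thus applies with $F=F^\mu$ and $M=K(T+1)$. We denote the resulting cost, value function and regret by $J^\mu$, $u^\mu$ and $R^\mu$. By \eqref{eq:u}, and by uniform continuity on the compact set $\cP(\Gamma_C)\times\Gamma_C$,
\begin{equation}\label{eq:cont}
\sup_{\Gamma_C}|R^\eta-R^\mu|\le2\sup_{\Gamma_C}|F^\eta-F^\mu|\longrightarrow0\qquad\text{as }\eta\to\mu .
\end{equation}

\subsection{Relaxed equilibria}

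\begin{definition}
A measure $\mu\in\cP(\Gamma_C)$ is a relaxed equilibrium for $m_0$ if $e_0\sharp\mu=m_0$ and every $y\in\supp\mu$ starts in $\supp m_0$ and is optimal for $J^\mu$.
\end{definition}

As in \cite{CMMT}, optimality is required on the whole support, and against all trajectories with the same starting point, whatever the size of their controls.

\begin{theorem}\label{thm:main}
Assume \textup{(i)} and \textup{(ii)}. For every $C\ge2\sqrt{K(T+1)}$, there is a relaxed equilibrium $\mu\in\cP(\Gamma_C)$ for $m_0$.
\end{theorem}

Before proving the theorem, we treat games in which all agents have the same choices and the same cost.

\begin{lemma}\label{lem:fixed}
Let $X$ be a nonempty compact metric space. For each $\mu\in\cP(X)$, let $c^\mu:X\to\R$ be bounded and lower semicontinuous, and suppose that $\mu\mapsto c^\mu$ is continuous for the supremum norm. Then there is $\mu\in\cP(X)$ such that every point of $\supp\mu$ minimizes $c^\mu$.
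\end{lemma}

\begin{proof}
Subtracting $\min_Xc^\mu$, which is continuous in $\mu$, we may assume that $\min_Xc^\mu=0$ for all $\mu$. The function $\Phi(\mu)=\int c^\mu d\mu$ is lower semicontinuous, because $\Phi(\eta)\ge\int c^\mu d\eta-\|c^\eta-c^\mu\|_\infty$. So it attains a minimum $a\ge0$ on $\cP(X)$.

Suppose that $a>0$. The open sets $\{\mu:c^\mu(y)<a\}$, for $y\in X$, cover $\cP(X)$. Take a finite subcover, given by $y_1,\dots,y_N$. The weights $w_i(\mu)=(a-c^\mu(y_i))^+$ are then continuous and have a positive sum, so
\[
\mu\longmapsto\frac{\sum_iw_i(\mu)\,\delta_{y_i}}{\sum_iw_i(\mu)}
\]
maps the finite-dimensional simplex $\cP(\{y_1,\dots,y_N\})$ continuously into itself. By Brouwer's theorem it has a fixed point $\eta$. This measure charges only points $y_i$ with $c^\eta(y_i)<a$. Hence $\Phi(\eta)<a$, a contradiction.

Thus $a=0$. A minimizer $\mu$ of $\Phi$ gives full mass to the closed set $\{c^\mu\le0\}$, which therefore contains $\supp\mu$.
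\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S=\supp m_0$ and $X=\{y\in\Gamma_C:y(0)\in S\}$. The set $X$ is nonempty and compact, and we regard $\cP(X)$ as a subset of $\cP(\Gamma_C)$. Choose a sequence $(\varphi_k)_{k\ge1}$ dense in the unit ball of $C(S)$. For $\mu\in\cP(X)$, define the toll $p^\mu\in C(S)$ by
\begin{equation}\label{eq:toll}
p^\mu=\sum_{k\ge1}2^{-k}d_k(\mu)\,\varphi_k,\qquad
d_k(\mu)=\int_S\varphi_k\,d(e_0\sharp\mu-m_0).
\end{equation}
Each $d_k$ is continuous and $|d_k|\le2$, so $\mu\mapsto p^\mu$ is continuous for the supremum norm. In view of Lemma~\ref{lem:usc} and \eqref{eq:cont}, we may apply Lemma~\ref{lem:fixed} to
\[
c^\mu(y)=R^\mu(y)+p^\mu(y(0)),\qquad y\in X .
\]
Let $\mu$ be the measure it provides. By \eqref{eq:zero}, $\min_Xc^\mu=\min_Sp^\mu$. As $R^\mu\ge0$, every $y\in\supp\mu$ must satisfy
\[
R^\mu(y)=0\qquad\text{and}\qquad p^\mu(y(0))=\min_Sp^\mu .
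\]
The first equality says that $y$, which starts in $S$, is optimal for $J^\mu$. The second gives
\[
\sum_{k\ge1}2^{-k}d_k(\mu)^2=\int_Sp^\mu\,d(e_0\sharp\mu-m_0)=\min_Sp^\mu-\int_Sp^\mu\,dm_0\le0 .
\]
Hence $d_k(\mu)=0$ for all $k$, that is, $e_0\sharp\mu=m_0$.
\end{proof}

\subsection{Mild solution}

In the terminology of \cite{CC,CMMT}, each relaxed equilibrium $\mu$ determines a \emph{mild solution}. It consists of the flow $m(t)=e_t\sharp\mu$ and of the value function of the control problems on $[t,T]$, $0\le t\le T$, with the costs generated by this flow.

\begin{corollary}
Under \textup{(i)} and \textup{(ii)}, there is a mild solution whose flow $m$ is $\frac12$-H\"older continuous for the Wasserstein distance $W_1$.
\end{corollary}

\begin{proof}
Take $\mu$ from Theorem~\ref{thm:main}. By \eqref{eq:holder},
\[
W_1(m(t),m(s))\le\int|y(t)-y(s)|\,d\mu(y)\le bC|t-s|^{1/2}.\qedhere
\]
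\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli, G.~Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, Basel, 2008.

\bibitem{AD} K.~J.~Arrow, G.~Debreu, Existence of an equilibrium for a competitive economy, \emph{Econometrica} 22 (1954), 265--290.

\bibitem{BC} A.~Blanchet, G.~Carlier, Remarks on existence and uniqueness of Cournot--Nash equilibria in the non-potential case, \emph{Math. Financ. Econ.} 8 (2014), 417--433; arXiv:1405.1354.

\bibitem{CC} P.~Cannarsa, R.~Capuani, Existence and uniqueness for mean field games with state constraints, in \emph{PDE models for multi-agent phenomena}, Springer INdAM Ser.~28, 2018, 49--71; arXiv:1711.01063.

\bibitem{CWS} Y.~Chen, M.~Welling, A.~Smola, Super-samples from kernel herding, in \emph{Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence}, 2010.

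\bibitem{CMMT} A.~Cutr\`i, P.~Mannucci, C.~Marchi, N.~Tchou, Constrained mean field games with Grushin type dynamics, arXiv preprint, February 2026.

\bibitem{Fan} K.~Fan, A minimax inequality and applications, in \emph{Inequalities III}, Academic Press, New York, 1972, 103--113.

\bibitem{GMS} J.~Gianatti, F.~Mierez, F.~J.~Silva \'Alvarez, Approximation of deterministic mean field games with state constraints, arXiv:2612.37710, 2026.

\bibitem{HMC} M.~Huang, R.~P.~Malham\'e, P.~E.~Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--251.

\bibitem{LL} J.-M.~Lasry, P.-L.~Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{MC} A.~Mas-Colell, On a theorem of Schmeidler, \emph{J. Math. Econom.} 13 (1984), 201--206.

\bibitem{MPS} G.~Mazanti, L.~Pfeiffer, S.~Sadeghi Arjmand, A variational mean field game of controls with free final time and pairwise interactions, arXiv:2602.17447, 2026.

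\bibitem{Nash} J.~Nash, Non-cooperative games, \emph{Ann. of Math.} 54 (1951), 286--295.

\end{thebibliography}

\end{document}
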